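# Potential games for resource allocation in networks with intergroup competition and intragroup sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha and Anastasopoulos fully implement the welfare-maximizing rates of a multicast/multirate network in Nash equilibrium, with allocations that are feasible off equilibrium. They ask for learning guarantees and consider a potential game too much to require. We test this judgment for deterministic mechanisms, pure equilibria, and smooth, increasing, strictly concave valuations with no bounds on curvature.

We construct a discontinuous, always feasible mechanism, with six numbers per agent, that fully implements the optimum and induces an *ordinal* potential game. If agents move one at a time and none is ignored forever, every sequence of better replies leads to the optimal rates.

Two lower bounds limit further improvement. On one link with $K$ groups, the best welfare fraction that an always feasible *exact* potential mechanism can guarantee is exactly $1/(\lfloor K/2\rfloor+1)$. On any network, a *smooth* mechanism with a regular, stable, efficient equilibrium at one nondegenerate valuation profile has an improvement cycle at some valuation profile.

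## I. Introduction

### A. Motivation

In a multicast/multirate network, a group of receivers loads a link only with the highest rate that its members receive through that link. Groups therefore compete for capacity, while members share it. Sinha and Anastasopoulos [1] fully implement the optimal rates of such a network in Nash equilibrium (NE). They insist that every message profile give a feasible allocation, because capacities must be respected while agents learn to play.

Whether agents do learn is left open. The last section of [1] names potential games as one route and dismisses it as "too stringent for this problem", without proof. The route is attractive because a potential rises with every profitable deviation, so the designer need not know how agents choose their moves. The obstacle is that an agent who takes more rate must displace others, whose valuations are unknown.

### B. Contributions

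All results concern deterministic mechanisms, pure NE and the valuation class of [1].

1. **An ordinal potential is achievable** (Theorem III.1). On every network, a discontinuous mechanism is always feasible, never runs a deficit, fully implements the optimum and induces an ordinal potential game. Every fair sequence of unilateral improvements leads to the optimum, from any starting point and however small the improvements are. An agent sends six numbers, whereas messages in [1] grow with the agent's route.

2. **An exact potential has a sharp price** (Theorem IV.1). With feasibility off equilibrium, the best welfare guarantee on one link with $K$ groups is $1/(\lfloor K/2\rfloor+1)$. If the potential must attain its maximum, then on every network no such mechanism guarantees more than a constant allocation does.

3. **Smooth designs have cycles** (Theorem IV.2). Suppose a mechanism has a smooth, regular, stable and efficient equilibrium at one nondegenerate valuation profile. Then it has an improvement cycle at some valuation profile. This holds for any number of agents and any finite message dimension, even without feasibility.

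### C. Relevant literature

Chen [3] and Healy and Mathevet [4] obtain convergence in Walrasian and Lindahl problems from supermodularity or contraction. Sinha and Anastasopoulos [5] give distributed contractive mechanisms. Their guarantee needs known bounds on curvature and concerns adaptive best replies, and their private-good allocation can be infeasible off equilibrium. The multicast mechanism of [6] has no convergence guarantee. The VCG–Kelly mechanism [7] is always feasible, but it can have inefficient equilibria, and its stability analysis concerns a particular adjustment process.

Cabrales and Serrano [8] implement social choice rules in the recurrent states of a random better-reply process. This requires that some improvement path reach equilibrium, whereas we control every fair path. Potential games are used in [9] to price congestion without hard constraints. They are used in [10] to handle constraints when the designer chooses the utilities and adds a state. We know of no earlier mechanism for the present problem that converges along all fair improvement paths, and of no earlier form of either lower bound.

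Several ingredients are borrowed. The construction uses Maskin's objections [13], a token ring in the manner of Dijkstra [14], and messages duplicated by a neighbor as in [1]. Its analysis uses two time scales [15] and the Lyapunov function of dual averaging [16]. The auxiliary Lemma IV.3 is a form of Ewerhart's observation [11] that ordinal potentials impose a local weighted-potential condition. We prove the version that we need, with a splicing step in the spirit of [12].

Section II states the problem. Section III presents the mechanism, Section IV the lower bounds, and Section V the remaining questions.

## II. Centralized Problem

There are $N\ge2$ agents, indexed modulo $N$ and divided into $K$ groups. Link $l$ has capacity $c^l>0$ and is used by the subset $\mathcal G_k^l$ of group $k$. Every agent uses some link. Given positive coefficients $\alpha_i^l$, the problem is

$$\max_{x\in X}\ W(x)=\sum_i v_i(x_i),\qquad X=\Big\{x\ge0:\ \sum_k\max_{i\in\mathcal G_k^l}\alpha_i^lx_i\le c^l\ \ \forall l\Big\},\tag{CP}$$

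where an empty maximum is zero. We choose units so that each agent's largest feasible rate is $1$. Then $X\subseteq[0,1]^N$ is a downward closed polytope that contains the unit vectors, and hence $[0,1/N]^N$. On a single link, $X=\{x\ge0:\sum_k\max_{i\in\mathcal G_k}x_i\le1\}$.

### A. Assumptions

**(A1)** Each $v_i$ lies in the set $\mathcal V$ of strictly increasing, strictly concave $C^2$ functions on $[0,\infty)$ with $v_i(0)=0$. The designer knows nothing more about it.

**(A2)** A mechanism consists of message sets $S_i$ and deterministic maps $x(s)\in\mathbb R_+^N$ and $t(s)\in\mathbb R^N$. Payoffs are $u_i(s)=v_i(x_i(s))-t_i(s)$, and NE are pure.

A mechanism is *always feasible* if $x(s)\in X$ for every $s$.

### B. Optimality conditions

Let $x^*$ be the unique solution of (CP), and let $\Pi$ be the Euclidean projection onto $X$. Call $(z,p)\in\mathbb R^{2N}$ a *certificate* if $z=\Pi(z)+p$. In that case $x=\Pi(z)$ maximizes $p\cdot y$ over $y\in X$. Suppose also that

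$$x_i\ \text{ maximizes }\ v_i(y)-p_iy\ \text{ over } y\in[0,1],\quad\text{for all } i.\tag{1}$$

Then $W(y)-W(x)\le p\cdot(y-x)\le0$ on $X$, so $x=x^*$. The pair $p^*=\nabla W(x^*)$, $z^*=x^*+p^*$ is a certificate that satisfies (1).

### C. Potentials and improvement paths

Following [2], $\Phi$ is an *exact potential* if $\Phi(s')-\Phi(s)=u_i(s')-u_i(s)$ whenever $s$ and $s'$ differ only in agent $i$'s message. It is an *ordinal potential* if the two differences always have the same sign ($+$, $0$ or $-$). The potential may depend on the valuations.

In an *improvement path*, each step changes one agent's message and strictly raises that agent's payoff. An ordinal potential excludes improvement cycles.

A path is *fair* if it ends at an NE, or if it is infinite and every agent who has a profitable deviation at all sufficiently late steps moves infinitely often. For example, fair paths result if every agent is offered infinitely many turns and takes some improvement whenever one exists.

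## III. A mechanism with an ordinal potential

### A. Mechanism

**Message space.** Agent $i$ sends $s_i=(1/n_i,\,d_i,\,a_i,\,b_i)\in\mathbb R^6$, where

- $n_i\in\{1,2,\dots,\infty\}$ is a counter;
- $d_i\in[-1,1]$ is a trade request;
- $a_i=(z_i,p_i)\in\mathbb R^2$ is a bid and a price;
- $b_i\in\mathbb R^2$ is meant to copy $a_{i-1}$.

We call positive integers *times*. They are only labels inside messages, and the game is one-shot. *Round* $r\ge1$ consists of the times $(r-1)(N+1)+1,\dots,r(N+1)$. The last of these is its *trading time*. Put $\sigma_r=(r+1)^{-1/2}$.

There are four kinds of profiles.

*Running profiles.* Let $n\ge N$ belong to round $r$. Call agent $h=n\bmod N$ the *head* and agent $h+1$ the *tail*. Let $a^\circ=(z^\circ,p^\circ)$ be $a$ with $a_h$ replaced by $b_{h+1}$. The profile is running at time $n$ if all of the following hold.

- The counters are $n-N+1,\dots,n$, with $n_j\equiv j\pmod N$.
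- We have $b_{j+1}=a_j$ for all $j\ne h$.
- If $n$ is not a trading time, then $a_h=a_h^\circ$.
- If $n$ is a trading time, then $d_h\ne0$ and

$$p_h=p_h^\circ+\sigma_r\operatorname{sgn}d_h,\qquad z_h=z_h^\circ+\sigma_r^2\big(\Pi_h(z^\circ)+p_h^\circ-z_h^\circ\big).\tag{2}$$

At a trading time the head is called the *trader*. The trader of round $r$ is agent $r\bmod N$.

*Rest profiles.* Call a profile *consistent* if $b_{j+1}=a_j$ for all $j$ and $(z,p)$ is a certificate. It is at rest if it is consistent and all counters are infinite.

*Objections.* Let $x_i'$ be the point of $[0,1]$ nearest to $\Pi_i(z)+d_i/(1+|p_i|)$. A profile is an objection by $i$ if it is consistent, $n_i$ is its only finite counter, and $x_i'\ne\Pi_i(z)$.

*Void profiles.* These are all the others.

**Allocation function.** Define

$$y^{(r)}(z)=(1-\sigma_r)\Pi(z)+\frac{\sigma_r}{2N}\mathbf 1 .$$

A running profile in round $r$ allocates $y=y^{(r)}(z^\circ)$, with two changes at the trading time. The trader receives $y_h+\delta$, where

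$$\delta=\frac{\sigma_rd_h}{2N(1+|p_h^\circ|)},$$

and the tail receives $\min\{y_{h+1},\,y^{(r+1)}_{h+1}(z)\}$.

A rest profile allocates $\Pi(z)$. An objection by $i$ gives $x_i'$ to $i$ and zero to the others. A void profile allocates zero.

**Tax function.** In a running profile, money passes only between the head and the tail.

- At the first $N-1$ times of round $r$, the tail pays the head $\sigma_r$.
- At the $N$th time, nothing is paid.
- At the trading time, the trader pays the tail $p_h^\circ\delta-\sigma_r|\delta|$.

At rest, all taxes are zero. In an objection, the objector pays $p_i(x_i'-\Pi_i(z))$ and every other agent pays $N+1$.

In a void profile, every agent pays a fine $f(s)$. The fine is $N+3$ if no counter is finite, and $N+2$ if exactly one is. Otherwise it is the least number of agents whose messages must be changed to obtain a running profile, so it lies in $\{1,\dots,N\}$.

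**Discussion.** The trader buys at $p_h^\circ-\sigma_r$ and sells at $p_h^\circ+\sigma_r$. Because this spread is negative, some trade is always profitable. Yet every profitable trade reveals whether the price is too low or too high, up to an error $\sigma_r$. Rule (2) uses only the direction of the trade, so timid moves are as informative as best replies.

We write $\Delta(s)$ for the gain from a trade or an objection:

$$\Delta=v_h(y_h+\delta)-v_h(y_h)-p_h^\circ\delta+\sigma_r|\delta|\qquad\text{at a trading time},$$

$$\Delta=v_i(x_i')-v_i(\Pi_i(z))-p_i\big(x_i'-\Pi_i(z)\big)\qquad\text{in an objection by } i.$$

At rest we set $\Delta=0$.

### B. Results

**Theorem III.1 (Full implementation with an ordinal potential).** *For every network and every $v\in\mathcal V^N$, the following hold.*

*(a) At every profile, the allocation is feasible and $\sum_it_i\ge0$.*

*(b) An NE exists. Every NE has allocation $x^*$ and zero taxes, so it is individually rational and strongly budget balanced.*

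*(c) The game has an ordinal potential whose maximizers are exactly the NE.*

*(d) Along every infinite fair improvement path, the allocation tends to $x^*$, the taxes tend to zero, and the distance from the messages to the set of NE tends to zero. After finitely many steps, $\sum_it_i=0$.*

The proof consists of five lemmas, which are proved in Appendices A–C.

**Lemma III.2 (Feasibility).** *The allocation is always feasible. Taxes sum to zero in running and rest profiles, and to a positive number otherwise. Objectors, and all agents in running or rest profiles, have payoff greater than $-1$.*

**Lemma III.3 (Moves between running profiles).** *Let $s\neq s'$ be running at times $n\le n'$ and differ only in agent $i$'s message. Then one of the following holds.*

1. *$n'=n$, agent $i$ is not a trader, and only $d_i$ differs. The outcomes coincide.*
2. *$n'=n$, agent $i$ is the trader, and $a^\circ$ is unchanged. Here $u_i(s')-u_i(s)=\Delta(s')-\Delta(s)$.*
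3. *$n'=n+1$, agent $i$ is the tail of $s$ and the head of $s'$, and $a^\circ(s')=a(s)$. If $n'$ is a trading time, then $u_i(s')-u_i(s)=\Delta(s')$. Otherwise $u_i(s')>u_i(s)$.*

*At every running profile, the tail has a profitable move of type 3.*

**Lemma III.4 (Equilibria).** *The NE are exactly the rest profiles whose certificate satisfies (1).*

**Lemma III.5 (Potential).** *Let $\varphi=\pi^{-1}\arctan$. An ordinal potential is*

$$\Phi(s)=\begin{cases}-f(s)&\text{if $s$ is void},\\ -(N+1)+\varphi(\Delta(s))&\text{if $s$ is at rest or an objection},\\ n&\text{if $s$ is running at a non-trading time } n,\\ n-1+\varphi(\Delta(s))&\text{if $s$ is running at a trading time } n.\end{cases}$$

*Another is the function that equals $1/2$ at every NE and $\varphi(\Phi)$ elsewhere.*

**Lemma III.6 (Convergence).** *An infinite fair improvement path is eventually running. Its time tends to infinity, and $(z,p)\to(z^*,p^*)$.*

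*Proof of Theorem III.1.* Part (a) is in Lemma III.2. Part (b) follows from Lemma III.4 and Section II-B. Part (c) follows from Lemma III.5.

For (d), apply Lemma III.6. Since $\sigma_r\to0$, the rates tend to $\Pi(z^*)=x^*$ and the taxes tend to zero. Running profiles are balanced. Finally, $1/n_i\to0$ and the copies converge along with the originals. Thus the messages approach the rest profiles with certificate $(z^*,p^*)$, which are NE for all $d$. ∎

## IV. Limits of potential mechanisms

### A. Exact potentials

A mechanism *guarantees* $\gamma$ if, for every $v\in\mathcal V^N$, an NE exists and every NE has welfare at least $\gamma W(x^*)$.

**Theorem IV.1 (Price of an exact potential).** *Consider always feasible mechanisms whose game has an exact potential for every $v\in\mathcal V^N$.*

*(a) On one link with $K\ge2$ groups of any sizes, the largest guarantee is exactly $1/(\lfloor K/2\rfloor+1)$.*

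*(b) Require also that the potential attain its maximum for every $v$. Then on any network the largest guarantee is $\gamma_X=\max\{\gamma:\gamma\mathbf 1\in X\}$, and a constant allocation attains it. On one link, $\gamma_X=1/K$.*

The proof is in Appendix D.

### B. Smooth mechanisms

Call $v$ *nondegenerate* if the following hold:

- $v_i''(x_i^*)<0$ for all $i$;
- the face $F=\arg\max_{y\in X}\nabla W(x^*)\cdot y$ is not a single point;
- $x^*$ lies in the relative interior of $F$.

Such valuations exist whenever there is competition, that is, whenever $\mathbf 1\notin X$. Indeed, if every positive vector exposed a vertex, that vertex would be locally constant, hence constant, hence equal to $\mathbf 1$. So some positive vector exposes a larger face. Choose $x^*$ in its relative interior and valuations with these slopes at $x^*$.

Let $M=(M_{ij})$ be a block matrix, and let $L$ be its block lower triangle, including the diagonal. Call $M$ *stable* if its diagonal blocks are symmetric positive definite and $G=I-L^{-1}M$ has spectral radius less than $1$. The matrix $G$ is one round of best replies in the quadratic game

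$$q_i(\xi)=-\tfrac12\xi_i^TM_{ii}\xi_i-\sum_{j\ne i}\xi_i^TM_{ij}\xi_j .\tag{3}$$

**Theorem IV.2 (Smooth mechanisms have cycles).** *Let the message sets be subsets of Euclidean spaces. Suppose that at some nondegenerate $v$ there is an NE $s^*$ with allocation $x^*$ that satisfies the following.*

*(R1) The profile $s^*$ is interior, and $x(\cdot)$ and $t(\cdot)$ are $C^2$ near it.*

*(R2) The matrix with blocks $-\nabla_i\nabla_j^Tu_i(s^*)$ is stable.*

*(R3) For all small $\varepsilon\in\mathbb R^N_+$, the valuations $v_i(y)+\varepsilon_iy$ have an NE with the optimal allocation, and this NE tends to $s^*$ as $\varepsilon\to0$.*

*Then the game has an improvement cycle, and so no ordinal potential, for some $\tilde v\in\mathcal V^N$.*

Suppose a mechanism implements the optimum fully and has payoffs that are quasi-concave in own messages, on convex message sets. Then (R3) follows from (R1), (R2) and the implicit function theorem. The hypotheses also hold, at interior optima, for the two-agent, one-link VCG–Kelly mechanism with surrogates $s_iy-y^2/2$. Its best replies have slopes $(|v_i''|-1)/(|v_i''|+1)$.

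The proof of the theorem is in Appendix F and uses the following lemma from Appendix E. Draw an arc $j\to i$ when $M_{ij}\neq0$, and call the strongly connected components *classes*.

**Lemma IV.3.** *Suppose $M$ is stable and (3) has no improvement cycle. Then each class $\Gamma$ has positive weights $\Omega=\operatorname{diag}(\omega_iI)$ such that $\Omega M_{\Gamma\Gamma}$ is symmetric positive definite.*

## V. Discussion and Future work

The judgment in [1] is correct for exact potentials and for regular smooth designs, in the sense of Section IV. It is not correct for ordinal potentials in general.

The mechanism of Section III is an existence result. Its potential is essentially a clock, so the substance of Theorem III.1 is that exact equilibria coexist with convergence along all fair paths. We claim no convergence rate and no local stability, since a perturbed equilibrium may pass through void profiles before the allocation converges again. Simultaneous moves and mixed equilibria are not covered.

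Two questions remain. We do not know whether a continuous but nonsmooth mechanism can have properties (a)–(c) of Theorem III.1. Also, Theorem IV.2 uses both very small and very large curvatures, so it leaves open smooth designs under known curvature bounds.

## Appendix A. Proofs of Lemmas III.2 and III.3

*Lemma III.2.* We have

$$y+\delta e_h=(1-\sigma_r)\Pi(z^\circ)+\sigma_r\Big(\frac{\mathbf 1}{2N}+\frac{\delta}{\sigma_r}e_h\Big).$$

The last vector lies in $[0,1/N]^N\subseteq X$, so $y+\delta e_h\in X$, and likewise $y\in X$. Lowering the tail's rate preserves feasibility. Feasibility is immediate for the other kinds of profiles.

The payment at a trading time satisfies

$$\big|p_h^\circ\delta-\sigma_r|\delta|\big|\le\frac{\sigma_r}{2N}<\sigma_{r+1}<1.\tag{4}$$

An objector's payment also has absolute value less than $1$. Since valuations are nonnegative, the remaining claims follow. ∎

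*Lemma III.3.* First, $n$, $a$ and $d_h$ determine $a^\circ$. This is clear at non-trading times. At a trading time, (2) determines $p_h^\circ$. It also determines $z_h^\circ$, because $(1-\sigma_r^2)z_h^\circ+\sigma_r^2\Pi_h(z^\circ)$ is strictly increasing in $z_h^\circ$.

The counters of $s$ and $s'$ form two intervals of $N$ integers that share at least $N-1$ elements. Hence $n'\in\{n,n+1\}$.

Suppose $n'=n$ and $i$ is not the head. Then $a_i=b_{i+1}$ is fixed by another agent's message. Also $b_i$ equals $a_{i-1}$, or $a_h^\circ$ if $i$ is the tail, so it is fixed too. This is case 1.

Suppose $n'=n$ and $i$ is the head. Then the other agents' messages fix $b_i$ and $a^\circ$, while $a^\circ$ and $d_i$ determine $a_i$. This is case 1 or case 2.

Suppose $n'=n+1$. Then $i$ is the tail of $s$ and the head of $s'$, and $a^\circ(s')=(b_{i+1},a_{-i})=a(s)$. There are three possibilities.

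- The time $n'$ is the first of round $r+1$. Then $i$'s rate does not fall, because of the minimum in the allocation function. Its tax falls to $-\sigma_{r+1}$, which is a strict fall by (4).
- The time $n'$ is one of the times $2,\dots,N$ of round $r$. Then $i$'s rate is unchanged, and its tax falls from $\sigma_r$ to at most $0$.
- The time $n'$ is a trading time. Then $i$ starts with rate $y_i$ and no tax, so it gains $\Delta(s')$.

The tail can always move to time $n+1$. It sets $n_i=n+1$ and $b_i=a_{i-1}$, chooses any $d_i\ne0$, and applies (2) if required. At a trading time, a small positive $d_i$ gives $\Delta>0$ if $v_i'(y_i)\ge p_i^\circ$, and a small negative $d_i$ does so otherwise. ∎

## Appendix B. Proofs of Lemmas III.4 and III.5

*Lemma III.4.* By Lemma III.3, no running profile is an NE. Next consider the void profiles and objections.

- If a void profile has no finite counter, any agent gains by making its own counter finite.
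- If exactly one counter is finite, any other agent has payoff at most $-(N+1)$. It obtains at least $-N$ by making its own counter finite.
- If a void profile has at least two finite counters, fix a nearest running profile. An agent whose message differs from that profile can adopt its message there. This lowers the fine or produces a running profile.

At rest, a deviation produces a void profile, an objection by the deviator, or another rest profile. In the last two cases the certificate is unchanged, since consistency requires $a_i=b_{i+1}$. Objections offer all rates in $[0,1]$ near $\Pi_i(z)$ at price $p_i$. By concavity, no objection is profitable exactly when (1) holds. ∎

*Lemma III.5.* Fix $i$ and $s_{-i}$. We show that $u_i$ and $\Phi$ order agent $i$'s messages in the same way. On void profiles, $u_i=\Phi$.

Suppose all other counters are infinite. The available profiles are void ones with $f\ge N+2$, together with rest profiles and objections by $i$. Those of the last two kinds share one certificate. On them $u_i>-1$ and $\Phi>-(N+2)$, and both are strictly increasing functions of $\Delta$.

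Suppose some other counter is finite. Then no rest profile and no objection by $i$ is available. Any available objections differ only in $d_i$. They give $u_i=-(N+1)$ and a common value of $\Phi$ within $1/2$ of that number. Void profiles have integer values, different from $-(N+1)$ and at most $-1$. Running profiles have $u_i>-1$ and $\Phi>0$. So the orders agree across kinds of profiles. Among running profiles they agree by Lemma III.3.

Finally, at an NE every deviation either gives another NE with the same outcome or is strictly unprofitable, by strict concavity. So $\varphi(\Phi)$ remains an ordinal potential when its value at every NE is raised to $1/2$. ∎

## Appendix C. Proof of Lemma III.6

**Step 1: the path runs.** The potential $\Phi$ increases strictly along the path. So the path contains finitely many void profiles and at most one rest profile, and only running profiles can follow a running profile.

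If the path never ran, it would eventually consist of objections by one agent, revised only by that agent. Any other agent could improve at every step, contrary to fairness.

Once the path runs, only the trader can make an improving move that keeps the time fixed. Meanwhile the tail can always improve. By fairness, the path does not stay at one time forever.

By Lemma III.3, only a trader with $\Delta<0$ gains by moving back in time. A trader who arrives from the previous time has $\Delta>0$, and revisions only raise $\Delta$. Hence the time tends to infinity, and every sufficiently late trade has $\Delta>0$.

Let $(z^r,p^r)$ be the value of $a^\circ$ in round $r$. Put $x^r=\Pi(z^r)$ and $y^r=y^{(r)}(z^r)$. From round $r$ to round $r+1$, only the coordinates of $i=r\bmod N$ change. They follow (2), with $\epsilon_r=\operatorname{sgn}d_i$ taken from the final request of the round. Put $e_r=v_i'(y_i^r)-p_i^r$. Concavity gives $0<\Delta\le e_r\delta+\sigma_r|\delta|$, so

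$$\epsilon_re_r>-\sigma_r .\tag{5}$$

**Step 2: prices track marginal valuations.** By (5), the price $p_i$ moves down when it exceeds $v_i'(0)+1$, and up when it is below $-1$. So $p^r$ is bounded. Each update of $z_i$ is a convex combination with a bounded target, so $z^r$ is bounded as well.

Therefore $y^{r+N}-y^r=O(\sigma_r^2)$. Since $v_i'$ is Lipschitz on $[0,1]$,

$$e_{r+N}=e_r-\sigma_r\epsilon_r+O(\sigma_r^2).$$

If $|e_r|\ge\sigma_r$, then (5) forces $\epsilon_r=\operatorname{sgn}e_r$. So for large $r$,

$$|e_{r+N}|\le\max\{|e_r|-\sigma_r/2,\ 3\sigma_r\}.$$

Now $\sigma_r\to0$, and $\sum\sigma_r$ diverges along each residue class modulo $N$. Hence $e_r\to0$, and so $p^r-\nabla W(x^r)\to0$.

**Step 3: rates converge.** Each agent trades once in any $N$ consecutive rounds. By Step 2,

$$z^{r+N}=z^r+\sigma_r^2\big(x^r+\nabla W(x^r)-z^r\big)+o(\sigma_r^2).$$

Writing $x=\Pi(z)$, define

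$$\Lambda(z)=\max_{y\in X}\big(z\cdot y-\tfrac12\|y\|^2\big)-z\cdot x^*+\tfrac12\|x^*\|^2=(z-x)\cdot(x-x^*)+\tfrac12\|x-x^*\|^2 .$$

Both terms on the right are nonnegative. The gradient $\nabla\Lambda=x-x^*$ is Lipschitz. By concavity, $\nabla W(x)\cdot(x-x^*)\le W(x)-W(x^*)$. Thus

$$\Lambda(z^{r+N})\le\Lambda(z^r)-\sigma_r^2\,\Theta(z^r)+o(\sigma_r^2),$$

where

$$\Theta(z)=(z-x)\cdot(x-x^*)+W(x^*)-W(x).$$

The function $\Theta$ is continuous and nonnegative, and it vanishes only where $\Lambda$ does.

Fix $\eta>0$. By compactness, for large $r$ the function $\Lambda$ falls by a fixed positive multiple of $\sigma_r^2$ over $N$ rounds whenever $\Lambda(z^r)\ge\eta$. Its increments tend to zero, and $\sum\sigma_r^2$ diverges along each residue class. Hence $\limsup\Lambda(z^r)\le\eta$.

It follows that $x^r\to x^*$, and then $p^r\to p^*$. Finally, (2) averages $z_i$ with targets that tend to $z_i^*$, using weights with a divergent sum. So $z^r\to z^*$. ∎

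## Appendix D. Proof of Theorem IV.1

**Step 1: two kinds of agents.** Let $\Phi_v$ be the exact potential at $v$. Double $v_i$ and subtract the two potentials. The difference is unchanged by the moves of other agents, so it depends only on $s_i$. Therefore

$$v_i(x_i(s_i,s_{-i}))-v_i(x_i(s_i',s_{-i}))\quad\text{does not depend on }s_{-i},\tag{6}$$

for every $v_i\in\mathcal V$. Applying this to $v_i(y)+y$ shows that the difference of the two rates does not depend on $s_{-i}$ either.

Suppose that this difference is nonzero for some $s_i,s_i'$. Strict concavity then forces $x_i(s_i,\cdot)$ to be constant. By (6), $x_i(s_i'',\cdot)$ is constant for every $s_i''$.

So each agent is of one of two kinds. A *bystander* has a rate that does not depend on its own message. Any other agent is a *chooser*, whose rate depends only on its own message.

**Step 2: consequences of a guarantee $\gamma$.** Give agent $j$ the valuation $\lambda y+\log(1+y)$, keep the other valuations fixed, and let $\lambda\to\infty$. The optimal welfare is at least $\lambda$. So every NE gives $j$ a rate of at least $\gamma-O(1/\lambda)$.

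A bystander's valuation has no effect on the set of NE. Hence every bystander has rate at least $\gamma$ at every NE, for all valuations. Also, the supremum of each chooser's rate is at least $\gamma$.

**Step 3: the upper bound in (a).** Let $b$ groups contain a bystander. If $b=K$, then $\gamma\le1/K$, which suffices.

Otherwise, $K-b\ge1$ groups consist only of choosers. All choosers can approach their suprema at the same profile, so feasibility gives $(K-b)\gamma\le1$. Now apply Step 2 to a member of one of these groups. It yields equilibria in which $b+1$ groups each use nearly $\gamma$ or more, so $(b+1)\gamma\le1$. The bound follows from $\max\{K-b,\,b+1\}\ge\lfloor K/2\rfloor+1$.

**Step 4: attainment in (a).** Put $m=\lfloor K/2\rfloor+1$ and $\gamma=1/m$. If $K=2$, allocate $\gamma\mathbf 1$.

If $K\ge3$, each member of the first $m$ groups announces and receives a rate $y_i\in[0,\gamma]$. Every other agent receives

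$$\min\Big\{\gamma,\ \frac{1-\sum_{k\le m}\max_{i\in\mathcal G_k}y_i}{K-m}\Big\}.$$

This allocation is always feasible.

Let the linear system $Qy=q$ say that $y$ is constant on each of the first $m$ groups and that these constants sum to $\gamma$. One agent outside these groups announces an unrestricted multiplier vector $\mu$. Every agent pays $\mu^T(Qy-q)$.

The Lagrangian $\sum v_i(y_i)-\mu^T(Qy-q)$, with the sum over the first $m$ groups, is an exact potential. The NE are exactly the primal–dual solutions of maximizing $\sum v_i(y_i)$ subject to $Qy=q$ and $0\le y\le\gamma\mathbf 1$. Such solutions exist because the constraints are polyhedral.

At an NE, the first $m$ groups share capacity $\gamma$ optimally, so together they do at least as well as at $\gamma x^*$. Everyone else receives $\gamma$, because $K-m\le m-1$. Concavity gives welfare at least $W(\gamma x^*)\ge\gamma W(x^*)$.

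**Step 5: part (b).** Fix $v$, and let $V(s)$ be the choosers' total valuation. Up to a constant, $\Phi_{\lambda v}=\Phi_v+(\lambda-1)V$. Its maximizer $s^\lambda$ is an NE at $\lambda v$.

Since $\Phi_v$ is bounded above, $V(s^\lambda)\to\sup V$ as $\lambda\to\infty$. So every chooser's rate tends to its supremum, while every bystander's rate is at least $\gamma$. As $X$ is closed and downward closed, $\gamma\mathbf 1\in X$.

Conversely, the constant allocation $\gamma_X\mathbf 1$ has welfare at least $\gamma_XW(\mathbf 1)\ge\gamma_XW(x^*)$. ∎

## Appendix E. Proof of Lemma IV.3

Let $E_i$ be agent $i$'s coordinate subspace. For $0\ne u\in E_i$, put

$$T_u(\lambda)\xi=\xi-\lambda\,\frac{u^TM\xi}{u^TMu}\,u .$$

For $0<\lambda<2$, this map either fixes $\xi$ or is a strict improvement for $i$ in (3). Choose an $M_{ii}$-orthogonal basis of each $E_i$. Then $G$ is the product of the maps $T_u(1)$ over these basis vectors. Stability also implies that $M$ is nonsingular.

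**Step 1: every product $P$ of reflections $T_u(2)$ has spectral radius at most $1$.** Suppose not. Let $P_\theta$ and $G_\theta$ be these two products with every parameter $\lambda$ multiplied by $\theta$. By continuity, for some $\theta\in(0,1)$ the matrix $H=P_{1-\theta}G_\theta$ has spectral radius exactly $1$. So there is a real $\xi\neq0$ with $H^{m}\xi\to\xi$ along a subsequence.

Apply the factors of $H$ repeatedly and omit the null moves. Since $M$ is nonsingular, $G_\theta$ makes a non-null move from every nonzero point. We obtain an infinite improvement path that returns arbitrarily close to $\xi$.

Take an initial segment in which every agent who ever moves has moved. Then take a later point of the path very close to $\xi$. From that point, replay the segment, with each mover sending the same message as before. By continuity, every move is still a strict improvement. The replay ends exactly where the segment ended. This gives an improvement cycle, a contradiction.

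**Step 2: an invariant inner product.** Fix a class $\Gamma$. The reflections with $u\in E_i$ and $i\in\Gamma$ generate a group acting on $E_\Gamma=\bigoplus_{i\in\Gamma}E_i$. By Step 1, its traces are bounded. The matrix $M_{\Gamma\Gamma}$ is nonsingular, because $M$ is block triangular with respect to the classes.

The action is irreducible over $\mathbb C$. To see this, let an invariant subspace contain a vector $\xi$ with $(M\xi)_i\ne0$, where $i\in\Gamma$. It then contains every $u\in E_i$ with $u^TM\xi\neq0$, and hence all of $E_i$. A nonzero invariant subspace has such a vector for some $i$, by nonsingularity. Strong connectivity then shows that it contains $E_\Gamma$.

Burnside's theorem [17] states that an irreducible group of complex matrices spans the full matrix algebra. Choose a basis $g_1,g_2,\dots$ of that algebra from the group. The numbers $\operatorname{tr}(gg_j)$ are bounded and determine $g$ linearly, so the group is bounded. Averaging over its compact closure gives an invariant real inner product, with matrix $Z$.

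The isometry $T_u(2)$ negates $u$ and fixes the hyperplane $u^TM\xi=0$. So this hyperplane is $Z$-orthogonal to $u$, and $u^TZ=\omega(u)\,u^TM_{\Gamma\Gamma}$. Evaluating at $u$ gives $\omega(u)>0$. The maps $u\mapsto u^TZ$ and $u\mapsto u^TM_{\Gamma\Gamma}$ are linear and injective, so $\omega$ is constant on each $E_i$. Thus $Z=\Omega M_{\Gamma\Gamma}$. ∎

## Appendix F. Proof of Theorem IV.2

Suppose that no profile in $\mathcal V^N$ has an improvement cycle. Put $p=\nabla W(x^*)$ and $g_{ij}=\nabla_jx_i(s^*)$. For $\kappa\in(0,\infty)^N$, define valuations in $\mathcal V$ by

$$\tilde v_i'(y)=p_i\exp\big(-\kappa_i(y-x_i^*)/p_i\big).$$

They have slope $p_i$ and second derivative $-\kappa_i$ at $x_i^*$. So every agent's first-order condition still holds at $s^*$. The matrix in (R2) becomes

$$M_{ij}(\kappa)=B_{ij}+\kappa_i\,g_{ii}g_{ij}^T,\qquad\text{that is,}\qquad M(\kappa)=B+D\operatorname{diag}(\kappa)A .$$

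Here $B$ does not depend on $\kappa$, $A$ is the Jacobian of $x(\cdot)$, and $D$ is block diagonal with columns $g_{ii}$. The original valuations give $M(\kappa^0)$, where $\kappa_i^0=-v_i''(x_i^*)$.

By Taylor's theorem, an improvement cycle of (3) for $M(\kappa)$ would scale down to an improvement cycle near $s^*$. So (3) has no cycle for any $\kappa$.

**Step 1: what efficiency requires.** Let the columns of $U$ be a basis for the directions of $F$. Put

$$R(\kappa)=U\big(U^T\operatorname{diag}(\kappa)U\big)^{-1}U^T .$$

The vector $p$ lies in the relative interior of the normal cone of $F$. So under the perturbation in (R3), the optimum stays in $F$, and its derivative in $\varepsilon$ is $R(\kappa^0)$.

The first-order conditions have a locally unique solution, whose derivative is $M(\kappa^0)^{-1}D$. Hence (R3) gives $AM(\kappa^0)^{-1}D=R(\kappa^0)$.

Put $J=\operatorname{diag}(\kappa-\kappa^0)$, so that $M(\kappa)=M(\kappa^0)+DJA$. The determinant lemma and the resolvent identity give, for every $\kappa$,

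$$\frac{\det M(\kappa)}{\det M(\kappa^0)}=\frac{\det\big(U^T\operatorname{diag}(\kappa)U\big)}{\det\big(U^T\operatorname{diag}(\kappa^0)U\big)}>0,$$

$$AM(\kappa)^{-1}D=\big(I+R(\kappa^0)J\big)^{-1}R(\kappa^0)=R(\kappa).\tag{7}$$

Call $i$ *active* if row $i$ of $U$ is nonzero. Active agents exist because $F$ is not a point. For an active agent,

$$R_{ii}=\frac1{\kappa_i+\rho_i},\qquad\rho_i=\min\Big\{\sum_{j\ne i}\kappa_jw_j^2:\ w\in\operatorname{range}U,\ w_i=1\Big\}.$$

We have $\rho_i>0$, because $p^TU=0$ and $p_i>0$. Also $g_{ii}\ne0$, by (7). If we multiply the curvatures of all other active agents by $\lambda$, then

$$R_{ii}\to0\ \text{ as }\lambda\to\infty,\qquad R_{ii}\to1/\kappa_i\ \text{ as }\lambda\to0.\tag{8}$$

**Step 2: $M(\kappa)$ is stable for every $\kappa$.** The set of stable $\kappa$ is open and contains $\kappa^0$. It suffices to show that it is closed in $(0,\infty)^N$.

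The eigenvalues of $G$ are the roots of $\chi(\zeta)=\det(\zeta L+M-L)$. For a stable $\kappa$, apply Lemma IV.3. Delete the blocks between different classes, and replace each $M_{\Gamma\Gamma}$ by $\Omega^{1/2}M_{\Gamma\Gamma}\Omega^{-1/2}$. The result $\tilde M$ is symmetric positive definite. It has the same diagonal blocks as $M$, and the same $\chi$, since that determinant factors over the classes.

Let stable points converge to $\kappa$. The matrices $\tilde M$ are bounded, because their diagonal blocks are. A subsequential limit is positive semidefinite and shares its diagonal blocks and $\chi$ with $M(\kappa)$. Its determinant is $\chi(1)=\det M(\kappa)\neq0$, so it is positive definite.

Block Gauss–Seidel iteration converges for every symmetric positive definite matrix [18]. So the roots of $\chi$ lie in the open unit disc, and $M(\kappa)$ is stable. Thus Lemma IV.3 applies at every $\kappa$.

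**Step 3: eliminating all agents but one.** Each block $M_{ij}$ is affine in $\kappa_i$ and independent of the other curvatures. After excluding finitely many values of each $\kappa_i$, the graph of $M$ is constant. We use only the remaining values.

Take a class $\Gamma$ that contains an active agent. By Lemma IV.3, its graph is undirected. Let $i$ be a leaf of a minimal subtree containing its active agents, or the only such agent. Then $i$ is active. All other active agents of $\Gamma$ lie in one component $C^*$ of $\Gamma\setminus\{i\}$. If there are none, let $C^*$ be empty. Write $g=g_{ii}$.

Let $\xi$ be column $i$ of $M^{-1}D$. It is supported on agents reachable from $i$. If $g_{ij}\neq0$, there is an arc $j\to i$. Hence $R_{ii}=\sum_{j\in\Gamma}g_{ij}^T\xi_j$, and $\xi_\Gamma$ solves the system restricted to $\Gamma$. For each component $C$ of $\Gamma\setminus\{i\}$, this gives

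$$\xi_C=-M_{CC}^{-1}M_{Ci}\xi_i,\qquad\xi_i=\Sigma^{-1}g,$$

where

$$\Sigma=M_{ii}-\sum_CP_C,\qquad P_C=M_{iC}M_{CC}^{-1}M_{Ci}.$$

By Lemma IV.3, $\Omega_CM_{Ci}=\omega_iM_{iC}^T$. So each $P_C$ is symmetric positive semidefinite, and $\Sigma$ is positive definite.

Let $g_{iC}$ stack the vectors $g_{ij}$ for $j\in C$, and suppose $g_{iC}\neq0$. Vary $\kappa_i$ alone. The matrices $M_{CC}$ and $M_{Ci}$ do not change. Since $C$ is connected, $M_{CC}$ determines $\Omega_C$ up to a scalar. So $M_{iC}=B_{iC}+\kappa_i\,g\,g_{iC}^T$ stays on one fixed open ray as $\kappa_i$ ranges over $(0,\infty)$, apart from the excluded values. This forces $B_{iC}=\tau_C\,g\,g_{iC}^T$ with $\tau_C\ge0$.

Put $\beta_C=\kappa_i+\tau_C$. Then

$$g_{iC}^TM_{CC}^{-1}M_{Ci}=\theta_Cg^T,\qquad P_C=\beta_C\theta_C\,gg^T,$$

where $\theta_C=\omega_i\beta_C\,g_{iC}^T(\Omega_CM_{CC})^{-1}g_{iC}>0$. If $g_{iC}=0$, put $\theta_C=0$. We obtain

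$$R_{ii}=\Big(1-\sum_C\theta_C\Big)\,g^T\Sigma^{-1}g .\tag{9}$$

**Step 4: the contradiction.** Scale the curvatures as in (8). The quantities $\theta_C$ and $P_C$ depend only on $M_{iC}$, $M_{CC}$ and $M_{Ci}$, so only those of $C^*$ can change. Define the constants

$$m=1-\sum_{C\ne C^*}\theta_C,\qquad\Sigma_0=M_{ii}-\sum_{C\ne C^*}P_C,\qquad\mu=\frac1{g^T\Sigma_0^{-1}g}.$$

We have $\Sigma_0\succeq\Sigma\succ0$. Also $m>0$, by (9) and $R_{ii}>0$.

If $C^*$ is empty or $g_{iC^*}=0$, then (9) gives $R_{ii}\ge m/\mu$ for every $\lambda$. This contradicts the first limit in (8).

Otherwise, write $\theta=\theta_{C^*}$ and $\beta=\beta_{C^*}$. Note that $\beta\ge\kappa_i$ does not depend on $\lambda$. The Sherman–Morrison formula turns (9) into

$$R_{ii}=\frac{m-\theta}{\mu-\beta\theta},\qquad0<\theta<m,\qquad\mu-\beta\theta>0 .$$

If $\mu\le\beta m$, then $R_{ii}\ge1/\beta$ for every $\lambda$, contradicting the first limit in (8). If $\mu>\beta m$, then $R_{ii}\le m/\mu<1/\kappa_i$ for every $\lambda$, contradicting the second. ∎
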